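# Preconditioners for Hard Thresholding Can Be Learned but Not Designed

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hard thresholding is often run with a preconditioner, such as a power series in $AA^T$, where $A$ is the $m\times N$ sensing matrix. This paper asks whether a good preconditioner can be found when one exists. We construct matrices for which some power series gives linear convergence for all $K$-sparse signals, with $K=m/\log^5m$. Under the planted clique conjecture, no polynomial time algorithm finds a positive semidefinite preconditioner that does so even at sparsity $K^{1/2+\nu}$, for fixed $\nu>0$. Under its bipartite version, the same holds for all linear preconditioners, and the exponent $1/2$ is optimal. We then prove, unconditionally, that learning from the signals removes this barrier. Whenever some unknown preconditioner gives a small restricted isometry constant, a self-correcting form of iterative hard thresholding decodes any sequence of noiseless sparse signals in logarithmically many iterations each, plus $O(m\log 2K)$ iterations in total. Under the bipartite conjecture, every efficient learner makes $\Omega(m)$ mistakes.**

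***Index Terms*—Compressed sensing, hard thresholding, preconditioning, power series, planted clique, online learning.**

## I. Introduction

A $K$-sparse vector $x\in\mathbb R^N$ is to be recovered from $y=Ax+e$, where $A\in\mathbb R^{m\times N}$ is given. Many fast decoders have the form

$$x^{n+1}=H_K[x^n+W(y-Ax^n)],\tag{1}$$

where $H_K$ keeps the $K$ entries of largest magnitude. Iterative hard thresholding (IHT) [2] takes $W=\mu A^T$. Bapat and Chakraborty [1] unify several of its variants through $W=A^TZ^TZ$, where $Z^TZ=q(AA^T)$ for a power series $q$. They close by suggesting that $q$ be varied and the best one selected.

Their guarantees require $A$ itself to have a small restricted isometry constant (RIC). Preconditioning matters most when the RIC of $A$ is poor and that of some $ZA$ is small. The question is then whether such a $Z$, or any equally good $W$, can be found.

The usual design methods minimize coherence [3]–[6]. Their uniform guarantees stop at sparsity of order $\sqrt m$. Better preconditioners are available when the distribution of $A$ is known [7], and trained weights have been proposed as a way to improve the RIC [8]. Matrices with the same kernel as a restricted isometry are studied in [9]. For the ordinary condition number, near-optimal diagonal preconditioners can be computed efficiently [10].

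Two lines of work are closest to ours. First, there is strong evidence that *certifying* a small RIC is hard beyond order $\sqrt m$ [11], [12]. This does not settle the design problem, since good matrices are easy to generate without a certificate. Second, Kelner et al. [13] decode in nearly linear time when an unknown *diagonal* $Z$ is good. They choose new weights at every step and never compute $Z$.

We prove the following.

1. **Design stops at the square root** (Theorem 4.3). Even if a power series works at sparsity $K$, no efficient algorithm finds a preconditioner that works at sparsity $K^{1/2+\nu}$. The algorithm is not asked for a certificate.
2. **Learning matches the best RIC guarantee** (Theorems 4.1 and 4.2). For arbitrary unknown $Z$, a total of $O(m\log 2K)$ rank-one corrections suffices for any sequence of signals. The bound does not depend on $N$ or on the conditioning of $A$.
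3. **The cost of learning is optimal up to a logarithm** (Theorem 4.4).

Statements 1 and 3 rest on the conjectures stated below. Statement 2 is unconditional.

Our corrections use the trace and log-determinant potential of [14], [15]. Learning a preconditioner from failed steps appears for smooth convex problems in [16]. Certifying progress from the residual follows [13], and the amplification over blocks in our lower bound is in the spirit of [17].

## II. Proposed Algorithm

### A. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2=v^TMv$, and $\circ$ for the entrywise product. The indicator vector of $T$ is $1_T$. Note that $v\mapsto\|H_k[v]\|$ is a norm. The matrix $A$ has columns $a_i$ and full row rank, and $3K\le m$. Upper bounds count arithmetic operations. Lower bounds concern randomized polynomial time algorithms with rational output.

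Define $\mathcal G(m,n,\rho,p)$ as follows. Start from a uniform matrix in $\{\pm1\}^{m\times n}$. Independently mark each row with probability $\rho$ and each column with probability $p$. Set an entry to $+1$ if both its row and its column are marked.

*Conjecture BPC:* Fix $c>0$. Let $m\le n\le m^{1/c}$, $\rho\le m^{-1/2-c}$ and $p\le n^{-1/2-c}$. Then the acceptance probabilities of any polynomial time test on $\mathcal G(m,n,\rho,p)$ and on a uniform matrix differ by $o(1)$.

*Conjecture PC:* The same holds in the special case $\rho=p$.

BPC is the bipartite planted clique conjecture [18], written with independent marks. PC follows from the usual planted clique conjecture, written in the same way, by taking an off-diagonal block of the adjacency matrix.

### B. Self-Preconditioned IHT

First compute a probability vector $\pi$ such that $\Sigma=\sum_i\pi_ia_ia_i^T$ satisfies $a_i^T\Sigma^{-1}a_i\le2m$ for all $i$. This takes polynomial time [19]. For a parameter $\beta\in(0,\infty]$, put

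$$M_0=(2m\Sigma+\beta^{-1}I)^{-1}.$$

The algorithm uses $W=A^TM$, starting from $M=M_0$. A *correction along* $v\ne0$ is the update

$$M\leftarrow M-\frac{s}{1+s}\frac{Mvv^TM}{\|v\|_M^2},\quad\text{i.e.,}\quad M^{-1}\leftarrow M^{-1}+s\frac{vv^T}{\|v\|_M^2}.\tag{2}$$

For a fixed $\varepsilon\in(0,1]$, we call it a *shrink* if $s=\varepsilon/2$ and a *stretch* if $s=-\varepsilon/2$. Both keep $M$ positive definite. Table I uses $\varepsilon=0.02$ and $\beta=\infty$. The matrix $M$ is carried over from one signal to the next.

**TABLE I. SELF-PRECONDITIONED IHT**

> **Input:** $A$, $y$, $K$, accuracy $\xi\in(0,1)$, current $M$.
>
> **Initialization:** $x'=0$.
>
> **while** $\|y-Ax'\|_{M_0}^2>\xi^2\|y\|_{M_0}^2/(6mK)$
>
> 1. Set $r=y-Ax'$, $g=A^TMr$, $x^+=H_K[x'+g]$, $r^+=y-Ax^+$, $g^+=A^TMr^+$.
> 2. If $\|H_{3K}[g]\|^2>1.15\|r\|_M^2$, shrink along $AH_{3K}[g]$.
> 3. Else if $\|H_{3K}[g^+]\|^2>1.15\|r^+\|_M^2$, shrink along $AH_{3K}[g^+]$.
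> 4. Else if $\|r^+\|_M^2>0.9\|r\|_M^2$, stretch along $r$.
> 5. Else accept the step: $x'\leftarrow x^+$.
>
> **end while**
>
> **Output:** $x'$ and $M$.

## III. Preliminaries

*Definition 3.1:* The RIC $\delta_s(A)$ is the least $\delta$ such that $|\|Au\|^2-\|u\|^2|\le\delta\|u\|^2$ for all $s$-sparse $u$.

*Lemma 3.1:* [20], [1, Lemma 3.1] Let $x$ be $K$-sparse, and let $T$ contain the supports of $x$ and $H_K[z]$. Then $\|x-H_K[z]\|\le\eta\|(x-z)_T\|$, where $\eta=(\sqrt5+1)/2$.

*Lemma 3.2:* The following facts are known.

(a) [21, Thm. 12.31] Let $G\in\{\pm1\}^{m'\times N}$ have i.i.d. rows with second moment matrix $I$. If $m'\ge C\delta^{-2}s\log^4N$, then $\delta_s(G/\sqrt{m'})\le\delta$ with probability at least $1-N^{-\log^3N}$.

(b) [22] Let $z\in\mathbb R^m$ have independent centered $1$-subgaussian entries, and let $P$ be an orthogonal projection. For $0<t\le1$, $z^TPz$ is within $tm$ of its mean with probability at least $1-2e^{-ct^2m}$.

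(c) [23] Let $\widehat M$ be the average of $Q$ i.i.d. $m\times m$ matrices lying between $0$ and $\theta I$, with mean $\overline M$. Then

$$\mathbb P(\|\widehat M-\overline M\|\ge t)\le2m\exp\Big(-\frac{Qt^2}{2\theta(\|\overline M\|+t/3)}\Big).$$

(d) [24, Ch. VII] If $f$ is $1$-Lipschitz and $X,Y$ are symmetric, then $\|f(X)-f(Y)\|_F\le\|X-Y\|_F$.

*Lemma 3.3:* Suppose $\delta_{3K}(ZA)\le\delta<1$ and $\|Z\|^2\le\beta$. Put

$$M_*=Z^TZ+\frac{\varepsilon}{3K}M_0,\qquad\Phi_0=m\Big(5+\log\frac{3K}{\varepsilon}\Big).$$

(a) We have $Z^TZ\preceq5mM_0$, and $\|Au\|_{M_0}^2\le s\|u\|^2$ for $s$-sparse $u$. For $3K$-sparse $u$,

$$(1-\delta)\|u\|^2\le\|Au\|_{M_*}^2\le(1+\delta+\varepsilon)\|u\|^2.\tag{3}$$

(b) Call a shrink *justified* if $\|v\|_{M_*}^2\le(1-\varepsilon)\|v\|_M^2$, and a stretch justified if $\|v\|_{M_*}^2\ge(1+\varepsilon)\|v\|_M^2$. A sequence of justified corrections starting at $M_0$ has length at most $4\Phi_0/\varepsilon^2$. Throughout it, $M\succeq M_*/(2\Phi_0+2)$.

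*Proof:* Since $\|a_i\|_{M_0}\le1$, we have $\|Au\|_{M_0}\le\|u\|_1$. Also,

$$\operatorname{tr}(Z^TZM_0^{-1})\le2m\sum_i\pi_i\|Za_i\|^2+m\le5m.$$

These two bounds give (a).

Let $\Phi(M)=\sum_i(\lambda_i-\log\lambda_i-1)\ge0$, where the $\lambda_i$ are the eigenvalues of $M_*M^{-1}$. At $M=M_0$ they are at least $\varepsilon/(3K)$ and sum to at most $6m$. Hence $\Phi(M_0)\le\Phi_0$. The update (2) changes $\Phi$ by

$$s\frac{\|v\|_{M_*}^2}{\|v\|_M^2}-\log(1+s).$$

As $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, a justified correction lowers $\Phi$ by at least $\varepsilon^2/4$. Finally, $\lambda-\log\lambda-1\ge\lambda/2-1$, so every $\lambda_i\le2\Phi_0+2$. ∎

The lower bounds exclude a property that is much weaker than a small RIC.

*Definition 3.2:* $W$ is a *$(k,L)$-conditioner* for $A$ if fewer than $k$ diagonal entries of $WA$ are below $1$, and every $k\times k$ submatrix of $WA$ has norm at most $L$.

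*Lemma 3.4:* Suppose that (1), run with $H_k$ and $e=0$, satisfies

$$\|x^n-x\|\le C\psi^n\|x^0-x\|\quad\text{for all }n\text{ and all }k\text{-sparse }x,x^0,\tag{4}$$

with $\psi<1$. Then $W/(1-\psi)$ is a $(k,L)$-conditioner with $L=(1+C)/(1-\psi)$.

*Proof:* Taking $x^0=0$ and $n=1$ gives $\|H_k[WAx]\|\le(1+C)\|x\|$, which bounds the submatrices.

Next let $|T|=k$, $x=1_T$ and $x^0=x+v$, with $v$ supported on $T$. By (4), all errors are at most $C\|v\|$. For small $v$, the thresholding therefore always selects $T$, and the error is multiplied by $I-(WA)_{TT}$ at each step. This matrix must have spectral radius at most $\psi$. Thus $\operatorname{tr}(WA)_{TT}\ge k(1-\psi)$ for every such $T$, which gives the diagonal condition. ∎

We now construct the hard matrices. Fix $\nu\in(0,1/2]$ and efficiently computable integers $k=k(m)$, $L=L(m)$ with

$$k\le m,\qquad1\le L\le k\,m^{-1/2-\nu}.\tag{5}$$

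Put $\rho=\lceil\log^2m\rceil L/k$ and $K_m=\lfloor m/\log^5m\rfloor$. Then $\rho m\ge\log^2m$ and $\rho^2m\to0$. From now on, $m$ is large.

Draw $X\sim\mathcal G(m,dn_0,\rho,p)$, with marked row set $R$, and split its columns into $d$ groups of size $n_0$. Let $\Pi(X)$ have as its $n_0^d$ columns all entrywise products of one column from each group. A *block* is $B=\operatorname{diag}(\sigma)\Pi(X)$, where $\sigma\in\{\pm1\}^m$ is uniform. We use two types:

- Type I: $p=\rho$, $n_0=\lceil m^{\nu/4}/\rho\rceil$, $d=\lceil32/\nu\rceil$.
- Type II: $p=m^{-13}$, $n_0=m^{18}$, $d=1$.

A column of $B$ is marked if all its factors are marked. Let $\bar b$ be the average of the marked columns, and let $h=\sigma\circ1_R$. From $J\le m$ independent blocks of one type, form

$$G=[B_1\ \cdots\ B_J],\qquad A=\Delta G,\qquad\Delta=\operatorname{diag}(1,2,\dots,m).\tag{6}$$

The number $N$ of columns is polynomial in $m$.

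*Lemma 3.5:* With probability $1-e^{-\Omega(\log^2m)}$, a block is *regular*, meaning that:

- $|R|$ and the number of marked columns in each group are within a factor $2$ of their means;
- all entries of $BB^T/n_0^d-I$ have magnitude at most $m^{-8}$;
- $\|\bar b-h\|\le m^{-3/2}$.

*Proof:* The first item follows from Chernoff's bound.

An off-diagonal entry of $BB^T/n_0^d$ is, up to sign, a product of $d$ averages. Given $R$, each is an average of $n_0$ independent signs with mean $0$ or $p$. By Hoeffding's inequality, each has magnitude at most $p+n_0^{-1/2}\log m$ with the stated probability. This is at most $m^{-1/4}$ for Type I and $m^{-8}$ for Type II.

The vectors $\bar b$ and $h$ agree on $R$. Elsewhere, an entry of $\bar b$ is a product of $d$ averages of at least $pn_0/2$ uniform signs. Each has magnitude at most $(pn_0/2)^{-1/2}\log m$ with the stated probability. For both types, the product is at most $m^{-2}$. ∎

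*Lemma 3.6:* The following hold with probability $1-o(1)$.

(a) If $J=\lfloor1/(4\rho)\rfloor$, there is a polynomial $q$, positive on the spectrum of $AA^T$, with $\delta_{3K_m}(q(AA^T)^{1/2}A)=o(1)$.

(b) For Type II and $J=\lfloor m/2\rfloor$, some $Z$ has $\delta_{3K_m}(ZA)=o(1)$.

*Proof:* (a) Call a row clean if it is unmarked in every block. By Lemma 3.5, there are $m'\ge m/2$ clean rows. Given the marks, these rows of $G$ are i.i.d., and their entries are distinct monomials in independent uniform signs. By Lemma 3.2(a), the clean submatrix divided by $\sqrt{m'}$ has $\delta_{3K_m}=o(1)$. Its Gram matrix is $A^TDA$, where $D$ is diagonal, with $D_{ll}=1/(m'l^2)$ for clean $l$ and $0$ otherwise.

Choose a positive $1$-Lipschitz $f$ with $f(l^2)=D_{ll}+m^{-5}$ for $l=1,\dots,m$. Regularity gives $\|AA^T/N-\Delta^2\|_F\le m^{-5}$. By Lemma 3.2(d), $\|f(AA^T/N)-D\|\le2m^{-5}$. Since $\|Au\|^2\le m^4\|u\|^2$ for $3K_m$-sparse $u$, replacing $D$ by $f(AA^T/N)$ changes the RIC by at most $2/m$. Let $q$ interpolate $f(\cdot/N)$ on the spectrum of $AA^T$.

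(b) Condition on the marks and on the vectors $\sigma$, with all $|R_j|\le2\rho m$. Let $P$ project onto the orthogonal complement of $h_1,\dots,h_J$. It has rank $m'\ge m/2$. Obtain $G'$ from $G$ by replacing the planted entries by zero. Then $PG=PG'$.

For a unit vector $u$, the entries of $G'u$ are independent, centered and $1$-subgaussian. Their variances $v_l\le1$ satisfy $\sum_l(1-v_l)\le2\rho m$. Hence $\mathbb E\|PGu\|^2=m'-O(\rho m)$. Apply Lemma 3.2(b) with $t=1/\log m$, and take a union bound over $1/4$-nets of the unit spheres on all supports of size $3K_m$. These nets have $\exp(O(m/\log^4m))$ points in total. Thus $Z=P\Delta^{-1}/\sqrt{m'}$ works. ∎

## IV. Analysis

### A. Learning a Preconditioner

*Theorem 4.1:* Suppose that $\delta_{3K}(ZA)\le0.1$ for some $Z$, which need not be known. Apply Table I successively to $y_j=Ax_j$, $j=1,\dots,n$. The $K$-sparse signals $x_j$ are arbitrary and may be chosen adaptively. Then every output satisfies $\|x'_j-x_j\|\le\xi\|x_j\|$, and the total number of iterations is

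$$O\big(n\log(m/\xi)+m\log2K\big).$$

Each iteration uses $O(1)$ products with $A$ or $A^T$ and $O(m^2+N)$ further operations.

*Proof:* We first show that all corrections are justified.

In Step 2, put $u=H_{3K}[g]$. Then $\|u\|^2=\langle u,g\rangle\le\|Au\|_M\|r\|_M$, so $\|Au\|_M^2>1.15\|u\|^2$. By (3), $\|Au\|_{M_*}^2\le1.12\|u\|^2$, and $1.12/1.15<0.98$. Step 3 is identical.

Suppose Step 4 is reached. Put $w=x-x'$, $w^+=x-x^+$, $E=\|r\|_M^2$ and $E^+=\|r^+\|_M^2$. We have $E=\langle g,w\rangle\le\|H_{3K}[g]\|\,\|w\|$, and likewise for $E^+$. Since neither shrink was triggered,

$$E\le1.15\|w\|^2,\qquad E^+\le1.15\|w^+\|^2.\tag{7}$$

Let $T$ be the union of the supports of $x$, $x'$ and $x^+$. Lemma 3.1 gives

$$\eta^{-2}\|w^+\|^2\le\|(w-g)_T\|^2=\|w\|^2-2E+\|g_T\|^2\le\|w\|^2-0.85E.$$

If $E^+>0.9E$, then (7) yields

$$\|w\|^2\ge\Big(0.85+\frac{0.9}{1.15\eta^2}\Big)E\ge1.14E.$$

Thus $\|r\|_{M_*}^2\ge0.9\|w\|^2\ge1.02E$, and the stretch is justified. By Lemma 3.3(b), there are $O(m\log2K)$ corrections over the whole sequence.

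Now consider one signal. Just before its first accepted step, $E\le1.15\|x\|^2$ by (7). An accepted step multiplies $E$ by at most $0.9$, and a correction multiplies it by at most $1/0.99$. Lemma 3.3 gives $M\succeq m^{-O(1)}M_0$ and $\|y\|_{M_0}^2\ge0.9\|x\|^2/(5m)$. Hence $E\ge m^{-O(1)}\xi^2\|x\|^2$ as long as the loop continues. The number of accepted steps is therefore at most $O(\log(m/\xi))$ plus the number of corrections made for this signal.

At termination, with $r=y-Ax'$, Lemma 3.3(a) gives

$$0.9\|x-x'\|^2\le\|Zr\|^2\le5m\|r\|_{M_0}^2\le\tfrac56\xi^2\|x\|^2.$$

This proves the accuracy claim. ∎

If the true signal is revealed after each step, the same corrections handle noise and every $\delta<1/\eta$.

*Theorem 4.2:* Suppose $\delta_{3K}(ZA)\le\delta$, $\|Z\|^2\le\beta$ and $\delta+3\varepsilon<1$. An adversary presents triples $(x,x',e)$ with $x,x'$ both $K$-sparse. Call a triple a *mistake* if $x^+=H_K[x'+A^TM(Ax+e-Ax')]$ violates

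$$\|x-x^+\|\le\eta(\delta+3\varepsilon)\|x-x'\|+3\eta\sqrt\beta\,\|e\|.\tag{8}$$

A polynomial time learner that knows $A,K,\delta,\beta,\varepsilon$ makes at most $4\Phi_0/\varepsilon^2$ mistakes. Without noise, one may take $\beta=\infty$ and omit the last term.

*Proof:* Let $T$ be the union of the three supports. If

$$\|A_T^TMA_T-I\|\le\delta+3\varepsilon\quad\text{and}\quad\|e\|_M^2\le4\beta\|e\|^2,$$

then $\|A_T^TMe\|\le\sqrt2\|e\|_M$, and Lemma 3.1 gives (8). So after a mistake, one of these conditions fails.

If the first fails, the learner finds $u$ supported on $T$ with $|\|Au\|_M^2-\|u\|^2|>(\delta+3\varepsilon)\|u\|^2$. It shrinks along $Au$ if $\|Au\|_M$ is too large, and stretches otherwise. By (3), either correction is justified. If the second fails, it shrinks along $e$, which is justified because $M_*\preceq2\beta I$. Lemma 3.3(b) completes the proof. ∎

### B. Hardness of Designing a Preconditioner

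*Theorem 4.3:* Let $k,L$ satisfy (5). Draw $A$ from (6) with $J=\lfloor1/(4\rho)\rfloor$, so that with probability $1-o(1)$ some polynomial $q$ achieves $\delta_{3K_m}=o(1)$.

(a) Assume PC and use Type I blocks. Every polynomial time algorithm has probability $o(1)$ of finding an $M\succeq0$ for which $A^TM$ is a $(k,L)$-conditioner.

(b) Assume BPC and use Type II blocks. Every polynomial time algorithm has probability $o(1)$ of finding any $(k,L)$-conditioner.

A reduction cannot simply check the algorithm's output, since that is a certification problem. Instead, it runs the algorithm on many batches of columns that share the same hidden rows, and examines averages of the outputs.

*Proof of (a):* Suppose the algorithm succeeds with probability at least $\alpha>0$ for infinitely many $m$. Consider such $m$, and put $\theta=8L/k=o(\rho)$.

*Step 1: Consequences of success.* Replace the output $M$ by $\Delta M\Delta$, so that $WA=G^TMG$. Suppose the algorithm succeeds and all blocks are regular. Then $\|GG^T/N-I\|\le m^{-7}$.

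The diagonal condition gives $\operatorname{tr}M\ge1/2$. Partitioning into submatrices of size at most $k\times k$ gives $\|G^TMG\|\le2NL/k$, so $\|M\|\le4L/k$. The average of any $k$ columns has squared $M$-norm at most $L/k$. By convexity, so does each $\bar b_j$. After dividing $M$ by its trace and using $\|\bar b_j-h_j\|\le m^{-3/2}$, we obtain

$$\operatorname{tr}M=1,\qquad0\preceq M\preceq\theta I,\tag{9}$$

$$\|h_j\|_M^2\le\theta\quad\text{for all }j.\tag{10}$$

*Step 2: A symmetric subroutine.* For $j\le J$ and $X\in\{\pm1\}^{m\times dn_0}$, define a random matrix $F_j(X)$ as follows. Choose a uniform signed permutation matrix $O$, and use $O\Pi(X)$ as block $j$. Sample the other blocks together with their marks, run the algorithm, and normalize its output as in Step 1. Return $O^TMO$ if (9) holds and $\|h_i\|_M^2\le\theta$ for all $i<j$. Otherwise return $0$.

For uniform $X$, the matrix $O\Pi(X)$ is independent of $O$. Hence $F_j$ has mean $\alpha_jI/m$ for some $\alpha_j\in[0,1]$.

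For planted $X$, the algorithm sees exactly the distribution (6), with $h_j=O1_R$. Write $\overline F_j(R)=\mathbb E[F_j\mid R]$ in this case.

*Step 3: The two means are close.* We claim that, with probability $1-o(1)$ over $R$,

$$\|\overline F_j(R)-\alpha_jI/m\|\le\frac{2}{m\log m}\quad\text{for all }j.\tag{11}$$

Let $Q=\lceil\rho m^{1+\nu/4}\rceil$ and $n=Qdn_0=\Theta(m^{1+\nu/2})$. Since $\rho\le\lceil\log^2m\rceil m^{-1/2-\nu}$, PC applies to $\mathcal G(m,n,\rho,\rho)$.

Consider the following test. It splits its input into $Q$ batches and averages $F_j$ over them. It also averages $F_j$ over $Q$ uniform batches of its own. It accepts if, for some $j$, the two averages differ in norm by more than $1/(m\log m)$.

Given $R$, the batches are i.i.d. Also $Q/(\theta m)\ge m^{\nu/4}$. By Lemma 3.2(c), with probability $1-o(1)$ every one of these averages is within $(\|\overline M\|+1/m)/\log^2m$ of its mean $\overline M$. The test thus rejects a uniform input with probability $1-o(1)$. It accepts with probability $1-o(1)$ whenever $R$ violates (11). PC now gives the claim.

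*Step 4: Contradiction.* By Step 1, $F_j\ne0$ with probability at least $\alpha-o(1)$ on planted input. Taking traces in (11) gives $\alpha_j\ge\alpha-o(1)$. Applying (11) again,

$$\mathbb E[1_R^TF_j1_R]\ge\alpha\rho/3.$$

Let $\mathcal E_j$ be the event that (9) holds and $j$ is the first index violating (10). Outside $\mathcal E_j$, we have $1_R^TF_j1_R\le\theta$. This quantity is always at most $\theta|R|$. By Lemma 3.5,

$$\alpha\rho/3\le2\theta\rho m\,\mathbb P(\mathcal E_j)+o(\rho).$$

Hence $\mathbb P(\mathcal E_j)\ge\alpha/(8\theta m)$. These events are disjoint, yet their probabilities sum to at least $\alpha/(64\rho^2m)$, which tends to infinity. ∎

For (b), we have to examine individual rows of $W$. Say that $V\in\mathbb R^{n_0\times m}$ *passes* a Type II block $B$ if the following hold.

- (T1) Fewer than $k$ diagonal entries of $VB$ are below $1$.
- (T2) Every row $z$ of $VB$ has $\|H_k[z]\|\le L$.
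- (T3) $\|H_k[VB1_T]\|\le L\sqrt k$ for every set $T$ of $k$ cyclically consecutive indices in the list of marked columns.

Given the marks, these conditions can be checked in polynomial time. We say that $W$ passes block $j$ if the rows of $W\Delta$ indexed by that block pass $B_j$. A $(k,L)$-conditioner passes every block.

*Lemma 4.1:* Assume BPC and fix $\alpha>0$. Consider a polynomial time algorithm that receives an index $j\le m$ and a Type II block, and either outputs a matrix $V$ or abstains. The following holds for all large $m$ and every $j$. If it outputs a passing matrix with probability at least $\alpha$, then it outputs a failing matrix with probability at least $\alpha^2/(1000L)$.

*Proof:* Let $v_i$ be the rows of $V$, let $b_i$ be the columns of $B$, and put $D_i=\langle v_i,b_i\rangle$. Let $\chi=1$ if the algorithm outputs a $V$ satisfying (T1) and $\max_i\|v_i\|^2\le4L^2/k$. Let $\chi=0$ otherwise. By (5), $4L^2/k\le1$. Define

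$$u_i=\begin{cases}(v_i\circ b_i)/D_i&\text{if }\chi=1\text{ and }D_i\ge1,\\0&\text{otherwise,}\end{cases}\qquad Y_i=\sum_{l\in R}u_{il}.$$

The entries of a nonzero $u_i$ sum to $1$. If in addition $i$ is marked, then $Y_i=\langle v_i,h\rangle/D_i$. Let $U$ count the marked $i$ with $Y_i>2L/k$.

*Step 1: Consequences of passing.* Suppose $B$ is regular and $V$ passes. By (T2),

$$\tfrac12n_0\|v_i\|^2\le\|B^Tv_i\|^2\le2n_0L^2/k,$$

so $\chi=1$. Averaging (T3) gives $\|H_k[V\bar b]\|\le L/\sqrt k$. Hence fewer than $k$ indices have $|\langle v_i,\bar b\rangle|>L/k$. Also $|\langle v_i,\bar b-h\rangle|\le m^{-3/2}\le L/k$. Therefore

$$\chi=1\quad\text{and}\quad U<k.\tag{12}$$

*Step 2: Replacing the other columns by uniform ones.* Define $F(a,X')$ for a column $a$ and a matrix $X'$ of $n_0-1$ further columns. Apply a uniform signed row permutation and a uniform column permutation to $[a\ X']$, and run the algorithm. Let $u$ be the vector $u_i$ attached to the image of $a$, with its coordinates restored to their original order. For every $j$, list $\chi$, all $u_l$ and all $u_lu_{l'}$. This list is $F$, and its entries lie in $[-1,1]$.

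Given $R$, the columns of a planted matrix are i.i.d. Let $\Gamma_R(a)$ be the sup-norm distance between the means of $F(a,X')$ when $X'$ has this law and when $X'$ is uniform. Put $\tau=m^{-3}$. We claim that, with probability $1-o(1)$ over $R$,

$$\mathbb E[\Gamma_R(a)\mid R,\ a\text{ marked}]\le5\tau.\tag{13}$$

BPC applies with $n=(m^7+1)n_0$ and $p=m^{-13}$. Consider a test that splits its input into $m^7+1$ batches of $n_0$ columns. For every column $a$ of the first batch, it averages $F(a,\cdot)$ over the other batches, using $n_0-1$ columns of each. It also averages $F(a,\cdot)$ over $m^7$ uniform batches. It accepts if some coordinate of the two averages differs by more than $2\tau$.

By Hoeffding's inequality, all these averages are within $\tau/2$ of their means, except with probability $m^{O(1)}e^{-m/8}$. So the test rejects a uniform input with probability $1-o(1)$.

If (13) fails, then a marked column has $\Gamma_R(a)>3\tau$ with probability at least $\tau$, because $\Gamma_R\le2$. Since $pn_0\tau=m^2$, the first batch contains such a column with probability $1-o(1)$, and the test accepts. BPC now gives the claim.

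*Step 3: Two moments.* Let $\alpha_0=\mathbb P(\chi=1)$ on uniform input. Fix $R$ satisfying (13), with $\varrho=|R|/m\in[\rho/2,2\rho]$. Let $a$ be marked, and put $Y=\sum_{l\in R}u_l$.

Suppose first that $X'$ is uniform. Because of the random row signs, the algorithm receives a uniform matrix that is independent of both permutations. The image of $R$ is thus a uniform subset of its size, and the position of $a$ is uniform. Both are independent of the algorithm's input and output. It follows that $\mathbb E\chi=\alpha_0$ and

$$\mathbb EY\ge\varrho\alpha_0(1-k/n_0),\qquad\mathbb EY^2\le\varrho^2+4\varrho L^2/k\le2L\varrho^2.$$

Now let $X'$ be planted. By (13), $\mathbb E\chi$, $\mathbb EY$ and $\mathbb EY^2$ change by at most $5\tau$, $5\tau|R|$ and $5\tau|R|^2$, respectively.

Let $S$ be the set of marked columns. The columns are exchangeable, and the random symmetries turn a planted matrix into a block with the correct law. Conditioning the first column to be marked and averaging over $R$ therefore gives

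$$\mathbb E[\chi|S|]/(pn_0)=\alpha_0+o(1).$$

By (12) and regularity, the left side is at least $\alpha/2-o(1)$. So $\alpha_0\ge\alpha/3$.

For planted $X'$, we now have $\mathbb EY\ge\alpha_0\varrho/2$ and $\mathbb EY^2\le3L\varrho^2$. The Cauchy–Schwarz inequality gives

$$\mathbb P(Y>\alpha_0\varrho/4)\ge\frac{\alpha_0^2}{48L}.$$

*Step 4: Counting.* Since $2L/k=o(\rho)$, exchangeability gives

$$\frac{\mathbb EU}{pn_0}\ge(1-o(1))\frac{\alpha^2}{432L}.$$

On abstention, $U=0$. On regular blocks, $U\le2pn_0$, and $U<k$ if the output passes. Hence

$$\frac{\mathbb EU}{pn_0}\le2\,\mathbb P(\text{failing output})+m^{-4}+m^{13}e^{-\Omega(\log^2m)}.$$

As $L\le m$, the last two terms are $o(1/L)$, and the lemma follows. ∎

*Proof of Theorem 4.3(b):* Suppose a conditioner is found with probability at least $\alpha$ for infinitely many $m$. Given $j$ and a block, place the block in position $j$, sample the others with their marks, and run the algorithm. Abstain unless $W$ passes blocks $1,\dots,j-1$. Otherwise output the rows of $W\Delta$ belonging to block $j$.

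By Lemma 4.1, block $j$ is the first failing block with probability at least $\alpha^2/(1000L)$. These events are disjoint, so $J/L$ is bounded. But (5) gives

$$\frac JL\ge\frac{k}{8\lceil\log^2m\rceil L^2}\ge\frac{m^{2\nu}}{8\lceil\log^2m\rceil}\to\infty.$$

This is a contradiction. ∎

### C. The Cost of Learning

*Theorem 4.4:* Assume BPC. Fix $\nu>0$ and a rational $\psi\in(0,1)$, and let $m^{1/2+2\nu}\le k\le m$. There is a distribution of matrices $A$, with $\inf_Z\delta_{3K_m}(ZA)\to0$ in probability, and an adversary with the following property.

Suppose a learner with total running time $m^{O(1)}$ receives $A$. In round $j$, it announces a matrix $W_j$ and is then shown a $k$-sparse $x_j$. Then the expected number of rounds $j\le m/2$ with

$$\|x_j-H_k[W_jAx_j]\|>\psi\|x_j\|\tag{14}$$

is $\Omega(m)$.

*Proof:* Use Type II blocks with $J=\lfloor m/2\rfloor$ and $L=\lceil2/(1-\psi)\rceil$. Lemma 3.6(b) supplies $Z$. In round $j$, the adversary checks whether $W_j/(1-\psi)$ passes block $j$. It chooses $x_j$, supported in that block, as follows.

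- If (T1) fails, it takes a coordinate vector whose diagonal entry in $W_jA$ is below $1-\psi$.
- If (T2) fails for a row $z$, it takes $H_k[z]$.
- If (T3) fails for $T$, it takes $1_T$.
- If the block is passed, it takes $0$.

The first choice satisfies (14) directly. The second and third give $\|H_k[W_jAx_j]\|>2\|x_j\|$, which also implies (14).

The rounds before $j$ can be simulated in polynomial time without the marks of block $j$. Lemma 4.1, with $\alpha=1/2$ and no abstention, shows that round $j$ fails with probability at least $1/(4000L)$. Summing over $j$ completes the proof. ∎

## V. Implications

**Selecting a power series.** On the matrices of Theorem 4.3, the algorithm of [1] with the right $q$ has contraction factor $o(1)$ for all $K_m$-sparse signals. Take $k=\lceil m^{1/2+2\nu}\rceil$ with $\nu<1/4$. By Lemma 3.4, under PC no efficiently computed $q$ that is positive on the spectrum gives (4) at sparsity $k$ with $(1+C)/(1-\psi)\le m^\nu/2$. Under BPC, the same holds for every $W$. This covers weights trained in polynomial time on signals that the designer generates itself.

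**The exponent $1/2$ is optimal.** The matching design is essentially that of [5]. Suppose $\delta_K(ZA)\le1/2$, and split $v\in\ker A$ into blocks $T_0,T_1,\dots$ of size $K$ in order of decreasing magnitude. Then

$$\|v\|_\infty\le\|v_{T_0}\|\le\sqrt3\sum_{j\ge1}\|v_{T_j}\|\le\sqrt{3/K}\,\|v\|_1.$$

By duality, linear programming finds a $W$ such that all entries of $I-WA$ have magnitude at most $\sqrt{3/K}$. Lemma 3.1 then gives contraction factor $2\eta k\sqrt{3/K}\le1/2$ for $k\le\sqrt K/12$. Under BPC, coherence minimization therefore has the best worst-case exponent among all efficient designs.

**Learning covers the guarantee of [1, Theorem 4.1].** The contraction factor there is at least $\eta\,\delta_{3K}(q(AA^T)^{1/2}A)$. Theorem 4.2 comes arbitrarily close to this value for the best $q$, and even for the best $Z$. It does not contradict Theorem 4.3, because the learner is only judged on the signals that it meets. Those signals add no information about $A$, which is already known. They reveal sparse directions that are hard to find from $A$.

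**Scope.** The lower bounds are conditional, use $N$ equal to a large power of $m$, and concern iteration (1) with a single matrix $W$ for each signal. They do not exclude line searches, pursuit steps or weights that change during decoding. Theorem 4.1 is noiseless, and its bound is amortized, whereas [13] treats each signal separately for diagonal $Z$. A factor $\log K$ remains between Theorems 4.2 and 4.4.

## References

[1] K. A. Bapat and M. Chakraborty, "Power series based hard thresholding algorithms for sparse signal recovery," *IEEE Signal Process. Lett.*, 2025, doi: 10.1109/LSP.2025.3577132.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[3] M. Elad, "Optimized projections for compressed sensing," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[4] K. Schnass and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Process.*, vol. 56, 2008.

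[5] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, vol. 127, 2011.

[6] J. Liu, X. Chen, Z. Wang, and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," in *Proc. ICLR*, 2019.

[7] K. Lee, Y. Bresler, and M. Junge, "Oblique pursuits for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] B. Xin, Y. Wang, W. Gao, D. Wipf, and B. Wang, "Maximal sparsity with deep networks?" in *Proc. NeurIPS*, 2016.

[9] J. Cahill, X. Chen, and R. Wang, "The gap between the null space property and the restricted isometry property," *Linear Algebra Appl.*, vol. 501, 2016.

[10] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265, 2023.

[11] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," in *Proc. NeurIPS*, 2016.

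[12] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[13] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Semi-random sparse recovery in nearly-linear time," in *Proc. COLT*, 2023.

[14] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.

[15] J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon, "Information-theoretic metric learning," in *Proc. ICML*, 2007.

[16] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," in *Proc. NeurIPS*, 2023.

[17] R. Canetti, S. Halevi, and M. Steiner, "Hardness amplification of weakly verifiable puzzles," in *Proc. TCC*, 2005.

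[18] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," in *Proc. COLT*, 2020.

[19] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, 1996.

[20] Y. Zhao and Z. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," *Sci. China Math.*, vol. 66, 2023.

[21] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[22] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[24] R. Bhatia, *Matrix Analysis*. Springer, 1997.
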